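# A pricing mechanism for resource allocation and unsplittable routing, with nearly tight bounds on the number of price rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study admission control, resource allocation and routing in a network with $m$ capacity constraints. Users are price takers with private, continuous, concave utilities. Each service must take a single route, and the reservations that meet its Quality of Service (QoS) requirement form an arbitrary compact set. We observe that the link-price algorithm of Stoenescu and Teneketzis can miss the optimal welfare $W$. We then give a deterministic mechanism that posts unit prices for services, observes only demands, and assigns a feasible allocation of welfare at least $W-\varepsilon\max\{1,W\}$, for any $\varepsilon\in(0,1/2]$. It uses $(m/\varepsilon)^{O(m/\varepsilon)}+O(\log\log(4+W))$ rounds, whatever the numbers of users, services and routes. For fixed $m$ the first term improves to $2^{O(1/\varepsilon)}$. Conversely, for $m\ge2$ and $\varepsilon\le1/75$, every mechanism of this kind needs $2^{\Omega(m/\varepsilon)}$ rounds in the worst case. The bounds count price rounds, not the network's internal computation.

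**Key words:** Pricing, Unsplittable Routing, Resource Allocation, Nonconvexity, Demand Queries

## 1 Introduction

A network that guarantees QoS must decide how many connections to admit, where to route them and what to reserve for them, without knowing what they are worth. One would like a scheme that: (i) meets all QoS and capacity constraints, with each service on a single route; (ii) maximizes the sum of the users' utilities; and (iii) learns about these utilities only from the requests that users make at posted prices.

Such schemes are well understood for convex problems. Kelly, Maulloo and Tan [13] treat bandwidth allocation. Thomas, Teneketzis and MacKie-Mason [17] treat several resource types, with fixed routes and convex QoS sets. For convex supply and strongly concave utilities, Roth et al. [15] and Ji, Mehta and Telgarsky [10] obtain polynomial bounds on the number of price rounds.

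Stoenescu and Teneketzis [16] added route choice and dropped the convexity of the QoS sets. Their main theorem, Theorem 2, asserts that an auctioneer who adjusts link prices leads the market to an optimum in the limit. How good the allocation is at a finite stage is left open [16, Section 5, item (a)]. The assertion itself needs repair, as a three-user example in Section 3 shows. The obstruction is the duality gap, whose role in single-path routing was identified by Wang, Li, Low and Doyle [18].

Later work bounds this gap [19, 6], in the tradition of the Shapley–Folkman estimates of Aubin and Ekeland [2]. These bounds are fixed by the instance and do not decrease as more prices are tried. Procedures that do reach a global optimum are of a different nature. Cremer's planning procedure [7] exchanges quantities instead of prices. The oracle bounds of mixed-integer convex optimization [3, 4] are exponential in the number of discrete variables, which here grows with the number of services.

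In this paper we give a price mechanism for the full model of [16] that attains any prescribed accuracy. After a short calibration of the unit of money, its number of rounds is bounded in terms of the accuracy and the number of capacity constraints alone. We know of no earlier bound of this type for the problem. We also show that the exponent in our bound is optimal up to a logarithmic factor, and up to a constant factor for each fixed number $m\ge2$ of constraints.

Section 2 formulates the problem. Section 3 examines what link prices can support. Section 4 describes and analyzes the mechanism and proves the lower bound. Section 5 discusses the results and their limits.

## 2 Problem formulation

We use the model of [16] in lighter notation. A *resource* $l\in\{1,\dots,m\}$ is a pair consisting of a link and a resource type. Units are chosen so that every capacity is 1. A *service* is a pair consisting of a user and a connection type, and $J$ is the finite set of services.

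A *bundle* for service $j$ is a vector $r\in\mathbb R^m_+$ of reservations, per unit of service, that meets the QoS requirement on one of the finitely many routes of $j$. Let $F_j$ be the set of these bundles. Choosing a bundle thus includes choosing a route. We write $|r|=\sum_l r_l$ and $s_+=\max\{s,0\}$, and $\log$ has base 2.

The admitted amounts form a vector $x\in[0,B]^J$. User $i$ has a quasi-linear utility whose non-monetary part $u_i$ depends on the coordinates $x^i$ of that user's services. Put $U(x)=\sum_i u_i(x^i)$. We assume:

- **A1:** Each $u_i$ is continuous and concave, and is normalized by $u_i(0)=0$.
- **A2:** Each $F_j$ is nonempty and compact.

Call $x$ *deliverable with capacity $\gamma$* if there are $r_j\in F_j$ with $\sum_jx_jr_j\le\gamma\mathbf 1$, and *feasible* if this holds for $\gamma=1$. The problem is

$$W=\max\Big\{U(x):\ x\in[0,B]^J,\ r_j\in F_j,\ \sum_jx_jr_j\le\mathbf 1\Big\}.\tag{Max 1}$$

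**Definition 1.** A *price mechanism* knows $B$ and the sets $F_j$, but not the utilities. In each *round* it announces unit prices $p\in\mathbb R^J_+$. Each user $i$ responds with a maximizer of $u_i(x^i)-p^i\cdot x^i$, so the joint *response* maximizes $U(x)-p\cdot x$ over $[0,B]^J$. After the last round the mechanism assigns amounts and bundles.

Users therefore behave exactly as in [16]. Relative to that paper, our contributions are the following.

- (i) We give a price mechanism whose allocations are feasible and approach the optimum of Max 1 with an explicit bound on the number of rounds (Theorem 1 and Corollary 1). It does not need differentiability, strict concavity or non-satiation.
- (ii) We prove a nearly matching lower bound for all price mechanisms, including randomized ones (Theorem 2).

## 3 Welfare-maximizing solutions and link prices

By compactness, Max 1 has a solution $(x^*,r^*)$, which we fix for the analysis. Put $c_j=\min_{r\in F_j}|r|$. Then

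$$c\cdot x^*\le m,\qquad\text{and every }x\in[0,B]^J\text{ with }c\cdot x\le1\text{ is feasible.}\tag{3.1}$$

Algorithm (Q) of [16] announces link prices $\lambda$, charges $\min_{r\in F_j}\lambda\cdot r$ for service $j$, and admits the resulting demands.

**Proposition 1.** *There is an instance with smooth, increasing, strictly concave utilities in which no allocation produced by Algorithm (Q), and no limit of such allocations, solves Max 1.*

*Proof.* Take two parallel links, $B\ge1$, and three users. Each user has one service and utility $\ln(1+x)$. A unit of service uses a unit of either link. All users face the price $\min\{\lambda_1,\lambda_2\}$, so their demands are equal. Two users must share a link, so equal amounts are feasible only up to $1/2$. The feasible vector $(1,\frac12,\frac12)$ is strictly better. ∎

The difficulty in the argument of [16] is that the market-clearing conditions obtained in the limit may each hold for a different choice among tied routes. Link prices do, however, give the right routes for all but a bounded number of services. To state this we allow temporary splitting.

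**Definition 2.** A *plan* $z$ is a finitely supported family of amounts $z(j,r)\ge0$, $r\in F_j$, such that $x_j(z)=\sum_rz(j,r)\le B$. Its *load* is $\ell(z)=\sum_{j,r}z(j,r)\,r$. Service $j$ *uses* $r$ if $z(j,r)>0$, and is *split* if it uses more than one bundle. For a function $f(j,r)$ we write $f(z)=\sum_{j,r}z(j,r)f(j,r)$.

**Proposition 2.** *Let $0<\delta\le1$. There are link prices $\lambda$ with $8\le\lambda_l\le16m/\delta$, a set $H$ of at most $16m/\delta$ services, and a plan $y$ with $x(y)=x^*$, such that:*

- *(i) $\ell_l(y)+16/\lambda_l=1+\delta$ for every $l$;*
- *(ii) every $j\notin H$ uses only bundles that minimize $\lambda\cdot r$ over $F_j$;*
- *(iii) if $j\notin H$ or $j$ is split, then $x_j^*\,\lambda\cdot r\le1$ for every bundle $r$ that it uses.*

*Proof.* Let $\Gamma_j(\lambda)$ be the set of minimizers of $\lambda\cdot r$ over $F_j$ if $x_j^*\lambda\cdot r_j^*<1$. Let it be $\{r_j^*\}$ if $x_j^*\lambda\cdot r_j^*>1$, and the union of these two sets in case of equality. The correspondence $\Gamma_j$ has a closed graph. For $a$ in the compact convex set $Y=\sum_jx_j^*\operatorname{conv}F_j$, define

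$$\lambda_l(a)=\frac{16}{\max\{1+\delta-a_l,\ \delta/(2m)\}}.$$

The correspondence $a\mapsto\sum_jx_j^*\operatorname{conv}\Gamma_j(\lambda(a))$ from $Y$ to itself has a closed graph and nonempty convex values. By Kakutani's theorem [11] it has a fixed point $a$. Put $\lambda=\lambda(a)$. Then $a=\ell(y)$ for a plan $y$ with $x(y)=x^*$ in which each $j$ uses only bundles of $\Gamma_j(\lambda)$.

No bundle of $\Gamma_j(\lambda)$ costs more than $r_j^*$. Hence $\lambda\cdot a\le\sum_jx_j^*\lambda\cdot r_j^*\le|\lambda|$, and so

$$\delta|\lambda|\le\sum_l\lambda_l(1+\delta-a_l)\le16m.$$

In particular $\lambda_l\le16m/\delta<32m/\delta$. The maximum defining $\lambda_l$ is therefore its first term, which gives (i) and $\lambda_l\ge8$. The set $H=\{j:x_j^*\lambda\cdot r_j^*\ge1\}$ has at most $|\lambda|$ elements. Properties (ii) and (iii) follow from the definition of $\Gamma_j$, since a split service has $x_j^*\lambda\cdot r_j^*\le1$. ∎

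## 4 Market implementation

Fix $0<\varepsilon\le1/2$ and put

$$\delta=\frac{\varepsilon}{12},\qquad A=\frac{16m}{\delta^2},\qquad \eta=\frac{\delta^3}{64m^2},\qquad \rho=\frac{7mA}{\eta^2}.$$

A quantity is called *polynomial* if it is bounded by a fixed polynomial in $m/\delta$ that does not depend on the instance.

### 4.1 Description of the market

*4.1.1 Users.* Users respond as in Definition 1. An initial calibration, described in Appendix A, finds a number $w\ge1$ and a response $x^0$ to the prices $wc$ with $c\cdot x^0\le1$. Define the rescaled welfare

$$V(x)=\frac{U(x)-U(x^0)}{w}+c\cdot x^0 .$$

To *post* $p$ will mean to announce $wp$. The response then maximizes $V(x)-p\cdot x$. The optimality of $x^0$ at its prices, together with (3.1), gives

$$V(x)\le c\cdot x\ \text{ for all }x,\qquad 0\le V(x^*)\le m.\tag{4.1}$$

A *target* is a multiple of $\delta$ in $[-\delta,m]$. Let $t^*$ be the target with $V(x^*)-2\delta<t^*\le V(x^*)-\delta$. The network knows neither $V$ nor $t^*$.

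*4.1.2 Service providers.* The providers receive a target $t$ and a *tariff* $\pi(j,r)$. The tariff is lower semicontinuous in $r$ and satisfies $|r|\le\pi(j,r)\le\Lambda|r|$ for some $\Lambda\ge1$. They set $p_j=\min_{r\in F_j}\pi(j,r)$, so that $c\le p\le\Lambda c$. They then run Procedure (E) of Appendix A, which looks for a vector $x$ with $V(x)\ge t$ and nearly minimal cost $p\cdot x$. Finally they place each $x_j$ on a bundle attaining $p_j$. The resulting plan is their *reply* to $\pi$.

*4.1.3 Auctioneer.* A *meter* is a function $f(j,r)$, lower semicontinuous in $r$, with $0\le f(j,r)\le A|r|$. A *test* is an inequality $f(z)\le\beta$, where $f$ is a meter and $\beta\ge0$. The auctioneer holds a list of tests. For each service $j$ the auctioneer also holds a meter $g_j$, the *gauge* of $j$, which vanishes on all other services.

Define the convex function $\varphi$ by $\varphi(0)=0$ and $\varphi'(s)=\min\{(s-2)_+,2\}$. The auctioneer's penalty is the convex function

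$$\Phi(z)=|\ell(z)|+\sum_j\varphi(g_j(z))+\rho\sum_{\text{tests}}(f(z)-\beta)_+^2 .$$

Its derivative at $z$ is the tariff

$$\pi_z(j,r)=|r|+\varphi'(g_j(z))\,g_j(j,r)+2\rho\sum_{\text{tests}}(f(z)-\beta)_+\,f(j,r).$$

The auctioneer *clears the market* by the Frank–Wolfe method [8]. The first plan $z$ is the reply to the tariff $|r|$. Given $z$, let $z'$ be the reply to $\pi_z$. If $\pi_z(z')\ge\pi_z(z)-\frac18$, clearing ends with $z$. Otherwise $z$ is replaced by a minimizer of $\Phi$ on the segment $[z,z']$, and the step is repeated.

### 4.2 The market mechanism

The mechanism, Algorithm (R), tries every binary string of a length $b$. We call such a string a *guess*. Lemmas 6 and 7 give two ways of reading a guess, and the algorithm uses the one with the smaller $b$.

- **Step 1:** Calibrate $w$.
- **Step 2:** For each target $t$ and each guess, run the following *trial*.
  - (a) Read the gauges and $m$ initial tests from the guess.
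  - (b) Clear the market, obtaining a plan $z$.
  - (c) If $g_j(z)\le4$ for every service not yet declared large, end the trial with $z$. Otherwise take the first such service with $g_j(z)>4$. The guess declares it *small* or *large*. If it is small, add the test $g_j(z)\le1$. If it is large, add at most $m+1$ tests read from the guess. Return to (b).
- **Step 3:** Keep the trials whose final vector $x(z)$ is deliverable with capacity $1+8\delta$. Among them choose one with the largest target. Assign $x(z)/(1+8\delta)$, with bundles that make it feasible.

A trial is abandoned if its guess is unreadable, if Procedure (E) fails, or if it exceeds the polynomial number of rounds given by Lemma 4. Step 3 requires no communication with users.

The network breaks its own ties by fixed rules. It also reuses the recorded response whenever a price vector recurs. We may therefore assume that responses are a fixed function of prices, even when the users' maximizers are not unique.

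### 4.3 Analysis of the market

**Theorem 1.** *Assume A1 and A2, and let $0<\varepsilon\le1/2$. Algorithm (R) is a deterministic price mechanism that assigns a feasible allocation of welfare at least $W-\varepsilon\max\{1,W\}$. Its number of rounds is at most*

$$\exp\Big(O\Big(\frac m\varepsilon\,\min\Big\{\log\frac m\varepsilon,\ m\log(2m)\Big\}\Big)\Big)+O(\log\log(4+W)),$$

*where the implied constants are absolute.*

**4.3.1 Discussion.** Guessing the large items and rounding the rest is a classical device in approximation schemes [9]. Used directly, it would enumerate subsets of $J$, and the number of rounds would grow with $|J|$. Here the guess never names a service. The market singles out services one at a time, and the guess only classifies them. Lemma 4 shows that this happens a bounded number of times. Proposition 2 then ensures that only $O(m/\delta)$ services need a detailed description, although a service's bundles may differ arbitrarily in size.

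**4.3.2 Preliminary results.**

**Lemma 1.** *Calibration takes $O(\log\log(4+W))$ rounds and gives $w\le2\max\{1,W\}$.*

**Lemma 2.** *Let $\Lambda\ge1$ and $c\le p\le\Lambda c$, and let $t$ be a target. Procedure (E) takes $(\Lambda m/\delta)^{O(1)}$ rounds. It either fails or returns $x\in[0,B]^J$ with $V(x)\ge t$. If $t=t^*$, it does not fail, and*

$$p\cdot x\le\min\{p\cdot x':x'\in[0,B]^J,\ V(x')\ge t\}+\tfrac18 .$$

Both lemmas are proved in Appendix A. Let $\mathcal K$ be the convex set of plans with $V(x(z))\ge t^*$. By Lemma 2, when $t=t^*$ the reply to a tariff $\pi$ lies in $\mathcal K$ and minimizes $\pi$ over $\mathcal K$ to within $\frac18$.

**Lemma 3.** *If $t=t^*$, clearing ends with a plan $z\in\mathcal K$ such that $\Phi(z)\le\inf_{\mathcal K}\Phi+\frac14$. The number of rounds is bounded by a fixed polynomial in $m/\delta$ and the number of tests.*

*Proof.* In this proof, "polynomial" includes the dependence on the number of tests. The first plan has $|\ell(z)|\le m+1$ by (3.1), so its penalty is polynomial. The penalty never increases, and $|\ell(z)|\le\Phi(z)$. Hence every tariff $\pi_z$ admits a polynomial $\Lambda$. Every reply satisfies $|\ell(z')|\le\pi_z(z')\le\Lambda m+1$.

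Each meter changes by at most $A(|\ell(z)|+|\ell(z')|)$ between $z$ and $z'$. The same bound holds for $\sum_j|g_j(z')-g_j(z)|$, because the gauges have disjoint supports. Thus the derivative of $s\mapsto\Phi(z+s(z'-z))$ is Lipschitz with a polynomial constant $C\ge1$. If clearing does not end, this derivative is less than $-\frac18$ at $s=0$. The step $s=1/(8C)$ then lowers $\Phi$ by at least $1/(128C)$. Since $\Phi\ge0$, there are polynomially many steps, and Lemma 2 bounds the cost of each.

At the end, convexity gives $\Phi(y)\ge\Phi(z)+\pi_z(y)-\pi_z(z)\ge\Phi(z)-\frac14$ for all $y\in\mathcal K$. ∎

**Definition 3.** Let $y$ be a plan with $x(y)=x^*$ and $|\ell(y)|\le2m$. A trial is *faithful* to $y$ if its target is $t^*$, if $y$ passes all its tests, and if a service selected in (c) is declared large exactly when $g_j(y)>1$.

**Lemma 4.** *A trial faithful to $y$ ends after at most $4m+5G$ declarations, where $G=\sum_jg_j(y)\le2mA$. It takes polynomially many rounds. Its final plan satisfies $f(z)\le\beta+\eta$ for every test.*

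*Proof.* We have $y\in\mathcal K$. Since $\varphi(s)\le2s$, at every stage

$$0\le\inf_{\mathcal K}\Phi\le\Phi(y)\le2m+2G.$$

By Lemma 3, each clearing therefore ends with $\Phi(z)\le7mA$. By the choice of $\rho$, no test is then violated by more than $\eta$. At most $G$ services are declared large.

Consider a declaration that $j$ is small. Let $\Phi\le\widehat\Phi$ be the penalties before and after it, let $M,\widehat M$ be their infima over $\mathcal K$, and let $z,\widehat z$ be the corresponding cleared plans. Then $g_j(z)>4$ and $g_j(\widehat z)\le1+\eta\le2$.

For $s\ge s'$, the quantity $\varphi(s)+\varphi(s')-2\varphi(\frac{s+s'}2)$ is nondecreasing in $s$ and nonincreasing in $s'$. It equals 1 at $(s,s')=(4,2)$. All other terms of $\Phi$ are convex, so

$$M+\widehat M+\tfrac12\ \ge\ \Phi(z)+\Phi(\widehat z)\ \ge\ 2\Phi\Big(\frac{z+\widehat z}2\Big)+1\ \ge\ 2M+1 .$$

Each small declaration thus raises the infimum by at least $\frac12$, and no declaration lowers it. There are at most $4m+4G$ small declarations. The number of tests is consequently polynomial, and Lemma 3 bounds the number of rounds. ∎

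The next lemma is known. Part (a) is the linear-algebra form of the Shapley–Folkman lemma. Part (b) is a form of the rounding theorem of Karp et al. [12], which follows the method of Beck and Fiala [5]. Appendix B gives a proof.

**Lemma 5.** *Let $z$ be a plan. Each of the following can be achieved without changing $x(z)$ and without any service using a new bundle.*

- *(a) At most $m$ services are split, and the load is unchanged.*
- *(b) No service is split, and each $\ell_l$ rises by at most $\kappa/\lambda_l$. Here $\kappa>0$ and $\lambda\in(0,\infty)^m$ are any values such that $x_j(z)\,\lambda\cdot r\le\kappa$ for all bundles used by split services.*

We now specify the two readings of a guess. In each case we describe a faithful trial and count the bits needed to reproduce it without knowledge of $U$.

**Lemma 6.** *Guesses of length $b=O(\frac m\delta\log\frac m\delta)$ can be read so that, in every instance, some trial is faithful and ends with $x(z)$ deliverable with capacity $1+8\delta$.*

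*Proof.* Take $\lambda$, $H$ and $y$ from Proposition 2. Put $\mu_l=\lfloor\lambda_l\rfloor$, so that $\lambda/2\le\mu\le\lambda$, and let $q_j=\min_{r\in F_j}\mu\cdot r$. The gauges are

$$g_j(j,r)=\begin{cases}q_j&\text{if }\mu\cdot r\le2q_j,\\ \mu\cdot r/\delta&\text{otherwise.}\end{cases}$$

They are lower semicontinuous and at most $A|r|$. A minimizer of $\lambda\cdot r$ satisfies $\mu\cdot r\le2q_j$. For $j\notin H$, Proposition 2 therefore gives $g_j(y)=x_j^*q_j\le1$. Hence only services of $H$ are declared large.

Let $S$ be the set of services declared large so far, and let $\ell^S$ denote the load due to the services outside $S$. At the start, and again after each large declaration, we add the $m$ tests

$$\ell_l^S(z)\le\delta\lceil\ell_l^S(y)/\delta\rceil .\tag{4.2}$$

When $j$ is declared large we also add the test $c_jx_j(z)\le\eta\lceil c_jx_j^*/\eta\rceil$. The plan $y$ passes all these tests.

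*Length of the guess.* The vector $\mu$ and the initial thresholds take $O(m\log\frac m\delta)$ bits. For each of the at most $16m/\delta$ large declarations, we record its position in the sequence of declarations and the integer $\lceil c_jx_j^*/\eta\rceil$. Both numbers are polynomial, by Lemma 4 and (3.1). All other declarations are small and need no record.

As $S$ grows, the thresholds in (4.2) only decrease, by at most $m(2+1/\delta)$ steps of size $\delta$ in total. At each large declaration we record these steps by listing their resources. Including separators, the total length is $O(\frac m\delta\log\frac m\delta)$.

*Deliverability.* Let $z$ and $S$ be final, and put $x=x(z)$. We build a new plan with the same amounts $x$, treating three kinds of service.

1. Let $j\notin S$. Since $g_j(z)\le4$ and $g_j(j,r)\ge q_j$, we have $x_jq_j\le4$. A bundle with $x_j\,\mu\cdot r>8$ therefore has gauge $\mu\cdot r/\delta$. The amount carried by such bundles is at most $(x_j/8)\,\delta g_j(z)\le\delta x_j/2$. Delete them and scale up the others by a factor of at most $1+\delta$. (This is the filtering step of Lin and Vitter [14].) The remaining bundles satisfy $x_j\,\lambda\cdot r\le16$.

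2. Let $j\in S$ and $x_j\le(1+\delta)x_j^*$. Here $x_j^*>0$, because $g_j(y)>1$. Use the amounts of $y$ multiplied by $x_j/x_j^*$. If $j$ is split, its bundles satisfy $x_j\,\lambda\cdot r\le2$ by Proposition 2(iii).

3. Let $j\in S$ and $x_j>(1+\delta)x_j^*$. Then $x_j-x_j^*\ge\delta x_j/2$, while Lemma 4 gives $c_j(x_j-x_j^*)\le2\eta$. Hence $c_jx_j\le4\eta/\delta$. Place $j$ on one bundle with $|r|=c_j$. Together these services put at most $64m\eta/\delta^2\le\delta$ on any resource.

By (4.2) and Lemma 4, the new plan has load at most $(1+\delta)(\ell_l(y)+2\delta)+\delta$ on resource $l$. Apply Lemma 5(b) with $\kappa=16$. By Proposition 2(i), the resulting unsplit plan has load at most $(1+\delta)(1+3\delta)+\delta\le1+8\delta$. ∎

**Lemma 7.** *The conclusion of Lemma 6 also holds with $b=O(m^2\log(2m)/\delta)$.*

*Proof.* Let $y$ be the unsplit plan $(x^*,r^*)$, and put $\theta=\delta/m$. The gauges are $g_j(j,r)=c_j/\theta$, so $G\le m/\theta$. The initial tests are $\ell_l(z)\le1$.

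A service declared large has $c_jx_j^*>\theta$. For such a service define

$$n_j=\lceil c_jx_j^*/\theta\rceil,\qquad \bar x_j=\theta n_j/c_j\in[x_j^*,2x_j^*],\qquad h_j=\lfloor\bar x_jr_j^*/\theta\rfloor\in\mathbb Z_+^m,$$

where the floor is taken coordinatewise. The closed set

$$C_j=\{r\in F_j:\ \theta h_j\le\bar x_jr\le\theta(h_j+\mathbf 1)\}$$

contains $r_j^*$. We add the two tests

$$c_jx_j(z)\le\theta n_j,\qquad \sum_{r\notin C_j}z(j,r)\,|r|\le0 .$$

The second meter is lower semicontinuous because $C_j$ is closed. The plan $y$ passes both tests.

*Length of the guess.* By Lemma 4 there are $O(m/\theta)$ declarations, and we spend one bit on each. For a large service we write $n_j$ in unary, and $h_j$ as a list of resources with multiplicities. We have $n_j+|h_j|\le4x_j^*|r_j^*|/\theta$, and these bounds sum to at most $4m/\theta$. Each symbol takes $O(\log 2m)$ bits, which gives the stated length.

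*Deliverability.* Let $z$ be final and put $x=x(z)$. By Lemma 4, a large service has $x_j\le2\bar x_j$. It carries at most $\eta/c_j\le\eta x_j^*/\theta$ outside $C_j$. Move that amount to $r_j^*$. Doing so for all large services raises each load by at most $\eta/\theta\le\delta$.

Now apply Lemma 5(a), which leaves at most $m$ split services. Place a split large service on any one bundle of $C_j$. This raises each load by at most $x_j\theta/\bar x_j\le2\theta$. Any other split service has $c_jx_j\le4\theta$, and we place it on a bundle with $|r|=c_j$. The final load is at most $1+\eta+\delta+4m\theta\le1+8\delta$. ∎

*Proof of Theorem 1.* By Lemma 6 or Lemma 7, some trial with target $t^*$ is kept in Step 3. The selected trial therefore has target $t\ge t^*$. Its final plan is a convex combination of replies. Lemma 2 and concavity give $V(x(z))\ge t$, whether or not that trial is faithful. Hence $U(x(z))\ge W-2\delta w$. By concavity, $U(0)=0$ and Lemma 1,

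$$U\Big(\frac{x(z)}{1+8\delta}\Big)\ge\frac{W-2\delta w}{1+8\delta}\ge W-8\delta W-2\delta w\ge W-\varepsilon\max\{1,W\}.$$

The assigned allocation is feasible by construction. There are $O(2^bm/\delta)$ trials, each limited to polynomially many rounds. Adding the calibration gives the stated bound. ∎

**Corollary 1.** *Under A1 and A2, run Algorithm (R) for $\varepsilon=\frac12,\frac13,\dots$. Every assigned allocation $(x,r)$ is feasible, the sequence has a cluster point, and every cluster point solves Max 1.*

*Proof.* The constraint set is compact, $U$ is continuous, and the welfare tends to $W$. ∎

### 4.4 A lower bound for all price mechanisms

The proof below is a hiding argument of the kind used with Helly numbers in mixed-integer optimization [3, 4]. The parity of the number of services plays the role of integrality.

**Theorem 2.** *Let $m\ge2$ and $0<\varepsilon\le1/75$. There is a network with $m$ links, one resource type, and one user with $O(m/\varepsilon)$ services, each having two routes, for which the following holds. Suppose that a possibly randomized price mechanism always stops within $T$ rounds. Suppose also that, for every increasing, differentiable, strictly concave utility with $u(0)=0$ and $1\le W\le3$, it assigns a feasible allocation of welfare at least $(1-\varepsilon)W$ with probability at least $\frac12$. Then $T=\Omega(2^{m/(126\varepsilon)})$.*

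*Proof.* Let $k$ be the largest odd integer not exceeding $1/(5\varepsilon)$. Then $k\ge15$ and $k\ge1/(6\varepsilon)$. Form $h=\lfloor m/2\rfloor$ pairs of parallel links, and give each pair $k$ services. A unit of service uses a unit of either link of its pair. Take $B=1$. The number of services is $n=hk\ge m/(18\varepsilon)$.

*The feasible set.* Let $\mathcal S$ be the family of sets that contain exactly $(k+1)/2$ services of each pair. For $\tau\in\mathcal S$ put $a_\tau=\mathbf 1_\tau/h$. In any routing, one link of each pair carries at least $(k+1)/2$ services. Therefore

$$\text{every feasible }x\text{ satisfies }a_\tau\cdot x\le1\text{ for some }\tau\in\mathcal S.\tag{4.3}$$

A feasible $x$ also satisfies $a_\tau\cdot x\le2$ for all $\tau$.

Call $\sigma,\tau\in\mathcal S$ *near* if $|\tau\setminus\sigma|<n/16$, that is, if their Hamming distance is less than $n/8$. By the entropy bound for Hamming balls, at most $2^{0.55n}$ sets are near a given one. Also $|\mathcal S|\ge(2^k/(k+1))^h\ge2^{11n/15}$. Thus a given set is near at most a fraction $2^{-n/6}$ of $\mathcal S$.

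The vector $x^\sigma$ equal to $2/(k+1)$ on $\sigma$ and to $2/(k-1)$ elsewhere is feasible. If $\tau$ is not near $\sigma$, then

$$a_\tau\cdot x^\sigma=1+\frac{4|\tau\setminus\sigma|}{h(k^2-1)}\ge1+\frac1{4k}.\tag{4.4}$$

*The utilities.* Put $\gamma=1/(200kn)$. For a nonempty polytope $P\subset[0,1]^n$ define

$$u_P(x)=\min_{a\in P}\big\{a\cdot x+\gamma\|a\|_2^2\big\}-\gamma\min_{a\in P}\|a\|_2^2+\gamma\sum_j\ln(1+x_j).$$

The first minimum is attained at a unique point $a_P(x)$, which is its gradient in $x$. Hence $u_P$ is differentiable, increasing and strictly concave, and $u_P(0)=0$. On $[0,1]^n$ it differs from $\min_{a\in P}a\cdot x$ by at most $2\gamma n=0.01/k$.

Let $P_0$ be the convex hull of all the $a_\tau$. Let $P_\sigma$ be the convex hull of those with $\tau$ not near $\sigma$. By (4.4), the optimal welfare for $u_{P_\sigma}$ satisfies $1+0.24/k\le W\le3$.

*The count.* Fix the mechanism's random choices and run it against $u_{P_0}$. For each response $x$, write $a_{P_0}(x)$ as a convex combination of at most $n+1$ vectors $a_\tau$, and mark those sets $\tau$. If the final assignment is feasible, also mark a set given by (4.3) for it. At most $(n+1)T+1$ sets are marked.

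Suppose $\sigma$ is near no marked set. At every response $x$ we have $a_{P_0}(x)\in P_\sigma\subset P_0$, so $a_{P_\sigma}(x)=a_{P_0}(x)$. The two utilities then have the same gradient at $x$. By the first-order conditions and strict concavity, $x$ is also the unique response under $u_{P_\sigma}$. The mechanism therefore makes the same assignment under $u_{P_\sigma}$. That assignment is either infeasible or has welfare at most

$$1+\frac{0.01}k<\Big(1-\frac1{5k}\Big)\Big(1+\frac{0.24}k\Big)\le(1-\varepsilon)W.$$

Thus the mechanism succeeds for at most a fraction $((n+1)T+1)2^{-n/6}$ of the sets $\sigma$. Averaging over its random choices shows that this bound must be at least $\frac12$. Hence $T=\Omega(2^{n/7})$, and $n/7\ge m/(126\varepsilon)$. ∎

## 5 Discussion and conclusions

Corollary 1 gives the limiting statement sought in [16], for a modified market. Theorem 1 adds a stopping rule that guarantees a prescribed accuracy. Apart from calibration, Theorems 1 and 2 place the logarithm of the optimal worst-case number of rounds between $\Omega(m/\varepsilon)$ and $O(\frac m\varepsilon\log\frac m\varepsilon)$, for $m\ge2$ and $\varepsilon\le1/75$. For each fixed $m\ge2$ it is $\Theta(1/\varepsilon)$. We have not closed the logarithmic gap when $m$ grows.

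Algorithm (R) departs from Algorithm (Q) in two ways, and Proposition 1 shows that some departure is necessary.

- (a) Some services are priced individually. In a faithful trial these are only the polynomially many services that have been declared small or large, or whose gauge exceeds 2. For all others, the tariff $\pi_z$ is given by one common vector of link prices.
- (b) The network admits a scaled average of observed demands, rather than the demand at a final price.

The results have three limits. First, users are price takers, as in [16], and we make no claim about strategic behavior. Second, we count rounds only: the deliverability check in Step 3 may be computationally expensive. Third, Theorem 2 concerns unit prices and relies on a user whose utility couples about $m/\varepsilon$ services. It does not exclude faster mechanisms that use nonlinear prices, or that serve only users with few services.

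## A Calibration and Procedure (E)

*Calibration and proof of Lemma 1.* Call $w$ *low* if the response $x$ to $wc$ has $c\cdot x>1$. Comparing $x$ with the zero vector gives $U(x)\ge w\,c\cdot x$. The vector $x/(c\cdot x)$ is feasible by (3.1), and by concavity its welfare is at least $w$. Hence every low $w$ is at most $W$.

If 1 is not low, take $w=1$. Otherwise try $w=2^k$ for $k=1,2,4,\dots$ until a value is not low. Then bisect on the integer exponent, keeping a low value at the left end and a value that is not low at the right end. This finds $k$ such that $2^{k-1}$ is low and $2^k$ is not. Take $w=2^k\le2W$. The search uses $O(\log\log(4+W))$ rounds. ∎

*Procedure (E).* Let $D=\lceil100\Lambda m/\delta\rceil$, and let $\tau$ range over the multiples of $D^{-2}$ in $[1/D,D]$. For each $\tau$, post

$$p^s=c+\frac{s}{D^2}(\tau p-c),\qquad s=1,\dots,D^2,$$

and let $x^s$ be the responses. Recall that $x^0$ is the response to $p^0=c$. Let $x_\tau$ be the last response, and put

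$$e_\tau=p\cdot x_\tau,\qquad v_\tau=c\cdot x^0+\sum_{s=1}^{D^2}p^s\cdot(x^s-x^{s-1}).$$

If $v_{1/D}<t$, fail. Otherwise, if $v_D\ge t$, return $x_D$. In the remaining case, choose adjacent grid points $\tau<\tau'$ with $v_\tau\ge t>v_{\tau'}$. Return $\alpha x_\tau+(1-\alpha)x_{\tau'}$, where $\alpha v_\tau+(1-\alpha)v_{\tau'}=t$.

*Proof of Lemma 2.* The procedure uses at most $D^5$ rounds. The optimality of consecutive responses gives the revealed-preference inequalities (compare Afriat [1])

$$p^s\cdot(x^s-x^{s-1})\le V(x^s)-V(x^{s-1})\le p^{s-1}\cdot(x^s-x^{s-1}).$$

Sum these over $s$. Using $c\cdot x_\tau\le e_\tau$, $p\cdot x^0\le\Lambda\le D$ and $\tau\ge1/D$, we obtain

$$v_\tau\le V(x_\tau)\le v_\tau+\frac{(c-\tau p)\cdot(x_\tau-x^0)}{D^2}\le v_\tau+\frac{\tau(e_\tau+1)}D .$$

The first inequality and concavity show that any returned vector has $V\ge t$. Since $x_\tau$ is optimal at the prices $\tau p$, the upper bound gives, for every $x'\in[0,B]^J$,

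$$\tau(1-1/D)\,e_\tau\le v_\tau-V(x')+\tau(p\cdot x'+1/D).\tag{A.1}$$

Now let $t=t^*$. Taking $x'=x^*$ and $\tau=1/D$ in (A.1) yields $v_{1/D}\ge V(x^*)-(\Lambda m+1)/D\ge t$. So the procedure does not fail.

Next let $x'$ attain the minimum $E$ in the lemma, and note that $E\le p\cdot x^*\le\Lambda m$. Suppose that $x_D$ is returned. By (4.1) we have $v_D\le c\cdot x_D\le e_D$, and also $V(x')\ge t\ge-1$. Then (A.1) gives

$$e_D\le E+\frac{2E+2}{D-2}\le E+\tfrac18 .$$

Otherwise, average (A.1) at $\tau$ and $\tau'$ with weights $\alpha$ and $1-\alpha$. Since $\tau'\le(1+1/D)\tau$, the returned vector satisfies

$$p\cdot x\le\frac{D+1}{D-1}\Big(E+\frac1D\Big)\le E+\tfrac18 .\qquad∎$$

## B Proof of Lemma 5

For $x_j=x_j(z)>0$, consider the shares $a_{jr}=z(j,r)/x_j$. Call a share *floating* if it lies in $(0,1)$. Only floating shares will be changed. Suppose there are $\nu$ of them, belonging to $s\ge1$ split services. Then $\nu\ge2s$, and the sum of $1-a_{jr}$ over the floating shares is $\nu-s$.

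Suppose we require the loads of fewer than $\nu-s$ resources to stay fixed. Together with the $s$ conditions that each service's shares sum to 1, this gives fewer than $\nu$ linear equations. We can therefore move the floating shares, preserving these equations, until one of them reaches 0 or 1.

For (a), keep all $m$ loads fixed. The move is possible as long as $s>m$.

For (b), let $\Delta_l$ be the sum of $x_jr_l(1-a_{jr})$ over the floating shares. Release resource $l$ permanently as soon as $\lambda_l\Delta_l\le\kappa$, and keep the other loads fixed. By hypothesis $\sum_l\lambda_l\Delta_l\le\kappa(\nu-s)$, so fewer than $\nu-s$ resources are unreleased. The moves therefore continue until no share floats. A load is unchanged until its release, and afterwards it rises by at most the value of $\Delta_l$ at that moment. This is at most $\kappa/\lambda_l$. ∎
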